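\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\begin{document}

\title{Sharp bounds on the level curvature distribution for local T-breaking perturbations in Gaussian orbital models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the level curvatures $K$ caused by a random local T-breaking term, linear in its strength, in Gaussian orbital models with a fixed number $n\ge2$ of orbitals per grain and arbitrary real hopping. We prove that $\Pr(|K|>q)\le C/q^2$ uniformly in the volume and in the hopping. If the density of states is bounded below and the local self-energies are bounded in probability, then eigenfunctions that occupy $M$ grains give a distribution of width at least of order $\sqrt{\ln(2M)/M}$. Under the same conditions the insulator retains the order of the random-matrix tail. An exactly solvable infinite-range model with $N$ orbitals attains the bound on the width. At its band centre the levels obey Wigner--Dyson statistics whenever the conductance satisfies $1\ll g\ll N$. Its curvature distribution, however, is Gaussian for $g\ll N^{2/3}(\ln N)^{-1/3}$ and takes the random-matrix form only above this threshold.
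\end{abstract}
\maketitle

Edwards and Thouless [1] proposed to tell a metal from an insulator by the curvature of its energy levels,
\begin{equation}
K_l=\left.\frac{\partial^2E_l(\varphi)}{\partial\varphi^2}\right|_{\varphi=0},
\end{equation}
where $\varphi$ is the strength of a perturbation. If the Hamiltonian is real and the perturbation breaks time-reversal (T) invariance, random matrix theory (RMT) gives [2--4]
\begin{equation}\label{WD}
P_{WD}(k)=\frac1{2(1+k^2)^{3/2}},\qquad k=\frac K{\langle|K|\rangle}.
\end{equation}
The tail of this law is usually traced to level repulsion [5].

Yurkevich and Kravtsov [6] obtained the leading correction to Eq.~(\ref{WD}) in a diffusive metal from the nonlinear sigma-model. It is of order $g^{-2}$, where $g$ is the dimensionless conductance. In dimensions $d<4$ it raises the central peak for a twist of the boundary conditions (a ``global'' perturbation) and lowers it for a random T-breaking term (a ``local'' one). They also made two predictions that lie beyond this expansion. The first is that for local perturbations the distribution does not contract in the insulator. The second is that for $d>4$ RMT fails in a part of the metallic phase where $g$ is large but smaller than a power of the volume.

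The sign of the correction was later confirmed numerically [7]. There the local case was interpreted as a drift towards the Cauchy law, which describes uncorrelated levels with constant matrix elements. For a twist in the localized regime the distribution was found to be log-normal [8]. Departures from parametric universality are also known for finite-rank perturbations [9] and for two uncoupled random matrices [10]. We know of no earlier bounds for an extensive local T-breaking perturbation that hold at all strengths of disorder.

In this Letter we determine how heavy the tail can become and how far the distribution can contract in the local case. We consider $N$ orbitals and a family of ``grains'' $e$, each a set of $n\ge2$ orbitals. Every orbital belongs to at least one and at most $z$ grains. The Hamiltonian is
\begin{equation}\label{model}
H(\varphi)=H+i\varphi A,\qquad H=H_0+\sum_eh_e,\qquad A=\sum_eA_e .
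\end{equation}
The real symmetric matrix $h_e$ acts on $e$ and has density proportional to $\exp(-\frac12\tr h_e^2)$. The real antisymmetric matrix $A_e$ acts on $e$ and has independent standard normal entries above the diagonal. The matrix $H_0$ is real symmetric and otherwise arbitrary, and it may be random. All these matrices are independent.

Disjoint grains give Wegner's $n$-orbital model [11]. Taking the bonds of a lattice as grains gives an Anderson model with site and bond disorder, perturbed by a random imaginary hopping. The size of $H_0$ controls the relative strength of the disorder. We do not divide $K$ by the level spacing, so that the golden-rule estimate in a metal is $K\sim1$.

Let $\E$ and $\mathbb P$ refer to the ensemble. For a bounded energy interval $J$ we write $\Pr$ and $\langle\dots\rangle$ for the statistics of the levels in $J$:
\[
\langle f\rangle=\frac{\E\sum_{E_l\in J}f_l}{\nu N|J|},\qquad \nu=\frac{\E\,\#\{l:E_l\in J\}}{N|J|}.
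\]
For a normalized eigenfunction $\psi$, let $p_e=\sum_{i\in e}\psi_i^2$. Its size $M$ is the least number of grains whose weights $p_e$ add up to at least $1/2$.

We state the results first and prove them afterwards.

\medskip\noindent{\bf Theorem 1.} {\it There is an absolute constant $C$ such that, for every model (\ref{model}), every $J$ with $\nu>0$ and every $q>0$,}
\begin{equation}\label{T1}
\Pr(|K|>q)\le C\,z^2(n-1)^2/q^2 .
\end{equation}

A lower bound needs an assumption, since a huge $H_0$ can suppress the response altogether. Let $\bar e$ be the complement of $e$, and introduce the $n\times n$ matrix
\[
B_e(E)=E-(H-h_e)_{ee}+H_{e\bar e}(H_{\bar e\bar e}-E)^{-1}H_{\bar ee},
\]
which is independent of $h_e$. We assume that, for a number $\nu_0>0$ and a function $\beta(b)$ tending to zero as $b\to\infty$,
\begin{equation}\label{reg}
\nu\ge\nu_0,\qquad \mathbb P(\|B_e(E)\|>b)\le\beta(b)\quad\text{for all $e$, all $E\in J$ and all $b$.}
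\end{equation}
We show below that the second condition holds, uniformly in the volume, for short-range lattice models.

\medskip\noindent{\bf Theorem 2.} {\it Assume (\ref{reg}).

(a) There is a function $\delta(\epsilon)$, depending only on $n,z,\nu_0,\beta$ and tending to zero with $\epsilon$, such that for every real $K_0$
\begin{equation}\label{T2}
\Pr\left(|K-K_0|\le\epsilon\sqrt{\ln(2M)/M}\,\right)\le\delta(\epsilon).
\end{equation}

(b) If in addition $\Pr(M\le M_0)\ge1/2$, then $\Pr(|K|>q)\ge c/q^2$ for all $q\ge1$, where $c>0$ depends only on $n,z,\nu_0,\beta,M_0$.}

\medskip
In an insulator $M$ is bounded in probability as the volume grows. Indeed, exponential decay of $\E\sum_{E_l\in J}|\psi_l(i)\psi_l(j)|$ with the distance $|i-j|$ bounds $\langle\sum_{ij}\psi_i^2\psi_j^2|i-j|\rangle$. Half of the weight then lies, with high probability, in a ball of bounded radius. Such decay is known for the $n$-orbital model at weak hopping [12].

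Thus the first prediction of Ref.~[6] holds in these models: in the insulator the width is of order one and no finite weight accumulates at any point. Moreover, the tail there has exactly the order $q^{-2}$ that follows from Eq.~(\ref{WD}). The Cauchy law is not approached, however strong the localization.

Equation~(\ref{T2}) does allow a contraction when the eigenfunctions are large. Our third result shows that it occurs, at exactly this rate. Take disjoint grains and let
\begin{equation}\label{ex}
H_0=t\cL,\qquad P(\cL)\propto\det(1+\cL^2)^{-(N+1)/2}.
\end{equation}
Here $\cL$ belongs to the Lorentzian orthogonal ensemble [13,14]. This is a variant of the Rosenzweig--Porter model in its fractal phase [15], in which each level of a grain acquires the half-width $t$.

Let $\rho_1(\lambda)$ and $\rho_2(\lambda,\mu)$ be the one- and two-level densities of a single $h_e$. Put $\kappa=\lim_{\mu\to0}\rho_2(0,\mu)/(|\mu|\rho_1(0))$. This is a positive constant, equal to $1/2$ for $n=2$. Define the level spacing, the conductance and two widths by
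\begin{equation}\label{w}
\Delta=\frac n{N\rho_1(0)},\quad g=\frac t\Delta,\quad
w_1=6\sqrt{\frac{\kappa\ell}{\pi g}},\quad w_2=8\kappa t\ell,\qquad \ell=\ln\min\left(\frac1t,\sqrt g\right).
\end{equation}
Averages in this model are taken at $E=0$, that is, in the limit where $J$ shrinks to this point at fixed $N$.

\medskip\noindent{\bf Theorem 3.} {\it In the model (\ref{ex}) fix $n$ and let $N\to\infty$, $t\to0$, $g\to\infty$. Let $\eta$ be standard normal, and let $k_0$ be independent of it with the law (\ref{WD}).

(a) The point process $\{E_l/\Delta\}$ converges to the bulk process of the Gaussian orthogonal ensemble.

(b) Both $M/g$ and $g/M$ are bounded in probability.

(c) If $w_1/(w_1+w_2)\to\chi$, then
\begin{equation}\label{T3}
\frac K{w_1+w_2}\longrightarrow\chi\,\eta+(1-\chi)\,k_0
\end{equation}
in distribution, and the mean modulus converges as well.

(d) If $A$ is replaced by a full antisymmetric matrix with independent standard normal entries above the diagonal, then $K\Delta/2\pi\to k_0$ in distribution.}

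\medskip
Since $(w_2/w_1)^2\asymp g^3\ell/N^2$, the limit law of $k=K/\langle|K|\rangle$ for the local perturbation is
\begin{equation}\label{thr}
P(k)=\begin{cases}\pi^{-1}e^{-k^2/\pi},&g\ll g_c,\\ P_{WD}(k),&g\gg g_c,\end{cases}
\qquad g_c=\frac{N^{2/3}}{(\ln N)^{1/3}} .
\end{equation}
For $g\ll g_c$ we have $\ell=\frac12\ln g$, so the width is of order $\sqrt{\ln M/M}$. The model satisfies (\ref{reg}). Hence Eq.~(\ref{T2}) is optimal, including the logarithm. Equation~(\ref{thr}) also shows that $g\to\infty$ together with Wigner--Dyson level statistics does not imply the law (\ref{WD}), even for a perturbation spread evenly over the whole sample.

We turn to the proofs. Two standard facts will be used. The first is Wegner's estimate [11]. If the diagonal entry of a symmetric matrix at some orbital contains an independent standard normal term, then the mean spectral measure of that orbital has density at most $1/\sqrt{2\pi}$. The second concerns a nonzero polynomial $f$ of degree at most two in independent standard normal variables. With an absolute constant $C$ it obeys [16]
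\begin{equation}\label{CW}
\E f^4\le81(\E f^2)^2,\qquad \mathbb P\left(|f|\le\epsilon\,(\E f^2)^{1/2}\right)\le C\sqrt\epsilon .
\end{equation}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

Wegner's estimate already gives the second part of (\ref{reg}) for lattice models. Suppose that $J$ lies in a fixed interval, that the entries of $H_0$ have bounded mean modulus, and that each orbital is coupled to a bounded number of others. Then $B_e$ involves $(H_{\bar e\bar e}-E)^{-1}$ only through its block on the neighbours of $e$. The inverse of this block has bounded size and independent normal terms on its diagonal. So the norm of the block exceeds $b$ with probability $O(1/b)$.

{\it The first step} is to find the randomness that remains in one grain when a level and its eigenfunction are fixed. The spectrum of $H$ is almost surely simple, because its discriminant is a nonzero polynomial in the diagonal entries. Second-order perturbation theory gives
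\begin{equation}\label{KG}
K=-2(A\psi)^TG\,(A\psi),\qquad G=\left[(H-E)|_{\psi^\perp}\right]^{-1}.
\end{equation}

Fix a grain $e$ and the matrix $H-h_e$. By Wegner's estimate, almost surely no level with $p_e>0$ is an eigenvalue of $H_{\bar e\bar e}$. Eliminating $\bar e$, we see that the levels with $p_e>0$ correspond to the representations
\[
h_e=B_e(E)+\tau,\qquad\tau\hat\psi=0,
\]
where $\hat\psi=\psi|_e/\sqrt{p_e}$ and $\tau$ is invertible on the subspace $\hat\psi^\perp$ of $\mathbb R^e$. Determinants and inverses of $\tau$ refer to this subspace.

In a frame whose first vector is $\hat\psi$, the Jacobian matrix of $(E,\hat\psi,\tau)\mapsto h_e$ is block triangular. Its determinant has modulus $|\det\tau|\,\hat\psi^TB_e'(E)\hat\psi=|\det\tau|/p_e$. Therefore, for any nonnegative function $f$ of the sample and the level,
\begin{equation}\label{KR}
\E\sum_lp_ef=c_n\,\E\int dE\,d\hat\psi\,d\tau\;|\det\tau|\,e^{-\frac12\tr(B_e(E)+\tau)^2}f ,
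\end{equation}
where $c_n$ is a constant. The essential point is that the whole vector $\pm\psi$ is determined by $H-h_e$, $E$ and $\hat\psi$. It does not depend on $\tau$.

In each grain with $p_e>0$ choose an orthonormal basis $j_\alpha$ of $\hat\psi^\perp$ that depends only on $\pm\hat\psi$. Here $\alpha=(e,i)$ with $1\le i\le n-1$. Put $p_\alpha=p_e$, so that $\sum_\alpha p_\alpha\le Z:=z(n-1)$. Given $H$, we have $A\psi=\sum_\alpha\sqrt{p_\alpha}\,a_\alpha j_\alpha$ with independent standard normal $a_\alpha$. Hence
\begin{equation}\label{R}
K=-2a^TRa,\qquad R_{\alpha\alpha'}=\sqrt{p_\alpha p_{\alpha'}}\;j_\alpha^TGj_{\alpha'},\qquad
\E_aK^2=4(\tr R)^2+8\|R\|_2^2 .
\end{equation}

Now fix $\alpha=(e,i)$. Condition on $H-h_e$, $E$, $\hat\psi$ and all entries of $\tau$ in the basis $j_{(e,\cdot)}$ except $\tau_{ii}$. Denote the conditional mean by $\E_\alpha$. The one free variable is $u_\alpha=j_\alpha^Th_ej_\alpha$. Eliminating $\bar e$ once more gives
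\[
j_\alpha^TGj_\alpha=(\tau^{-1})_{ii}=1/\sigma_\alpha,\qquad\sigma_\alpha=u_\alpha-m_\alpha,
\]
where $m_\alpha$ is fixed by the conditioning. Also $\det\tau$ is a fixed multiple of $\sigma_\alpha$. By Eq.~(\ref{KR}) the conditional density of $\sigma_\alpha$ is
\begin{equation}\label{cond}
\frac{|\sigma|\,\gamma(\sigma+m_\alpha)}{\cN(m_\alpha)},\qquad
\cN(m)=\int|u-m|\,\gamma(u)\,du\ge\sqrt{2/\pi},
\end{equation}
where $\gamma$ is the standard normal density.

A change of $u_\alpha$ adds a multiple of $j_\alpha j_\alpha^T$ to $H$. The rank-one inversion formula then gives
\begin{equation}\label{rank}
R=R^{(\alpha)}+\frac{p_\alpha}{\sigma_\alpha}\,v_\alpha v_\alpha^T .
\end{equation}
Here $v_\alpha$ is the $\alpha$-th column of $R$ divided by $R_{\alpha\alpha}$, and the $\alpha$-th row and column of $R^{(\alpha)}$ vanish. Neither $v_\alpha$ nor $R^{(\alpha)}$ depends on $\sigma_\alpha$.

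{\it The second step} proves Theorem 1. In this step all averages are conditional on $E$ and $\psi$. Equation~(\ref{cond}) gives $\Pr(|\sigma_\alpha|<s)\le s^2/2$. Hence $\langle(|\sigma_\alpha|^{-1}-b)_+\rangle\le1/(2b)$ for $b>0$. We have $\tr R=\sum_\alpha p_\alpha/\sigma_\alpha$, so by convexity the same bound holds for $\langle(|\tr R|/Z-b)_+\rangle$. Markov's inequality with $b=q/2Z$ yields
\begin{equation}\label{trace}
\Pr(|\tr R|>q)\le2Z^2/q^2 .
\end{equation}

To control the off-diagonal entries we use the $2\times2$ principal minors, in the spirit of Minami's estimate [17]:
\[
\|R\|_2^2\le(\tr R)^2+\Gamma,\qquad
\Gamma=\sum_{\alpha\ne\alpha'}\left|R_{\alpha\alpha}R_{\alpha'\alpha'}-R_{\alpha\alpha'}^2\right| .
\]
By Eq.~(\ref{rank}) such a minor equals $(p_\alpha/\sigma_\alpha)R^{(\alpha)}_{\alpha'\alpha'}$. The $\E_\alpha$-mean of its modulus is $p_\alpha|R^{(\alpha)}_{\alpha'\alpha'}|/\cN(m_\alpha)$. On the other hand,
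\[
\E_\alpha|R_{\alpha'\alpha'}|=\frac1{\cN(m_\alpha)}\int\left|\sigma R^{(\alpha)}_{\alpha'\alpha'}+p_\alpha(v_\alpha)_{\alpha'}^2\right|\gamma(\sigma+m_\alpha)\,d\sigma
\ge\sqrt{\frac2\pi}\,\frac{|R^{(\alpha)}_{\alpha'\alpha'}|}{\cN(m_\alpha)} .
\]
Equation~(\ref{cond}) also gives $\langle|R_{\alpha'\alpha'}|\rangle\le\sqrt{\pi/2}\,p_{\alpha'}$. So each minor has mean modulus at most $\frac\pi2p_\alpha p_{\alpha'}$, and $\langle\Gamma\rangle\le\frac\pi2Z^2$.

Let $V^2=12(\tr R)^2+8\Gamma$, which is at least $\E_aK^2$. The last bound and Eq.~(\ref{trace}) give $\Pr(V>q)\le(48+8\pi)Z^2/q^2$. By Eq.~(\ref{CW}),
\[
\Pr(|K|>q)\le\left\langle\min\{1,(3V/q)^4\}\right\rangle=\int_0^1\Pr\left(V>qs^{1/4}/3\right)ds\le18(48+8\pi)\frac{Z^2}{q^2}.
\]
This is Eq.~(\ref{T1}).

{\it The third step} proves Theorem 2. Here we use only the index $\alpha=(e,1)$ of each grain, and we label the corresponding quantities by $e$. For $\Lambda\ge1$ call a grain good if $|u_e|\le\Lambda$ and $|\sigma_e|\le\Lambda$. Then $|m_e|\le2\Lambda$. We first show that the bad grains carry little weight:
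\begin{equation}\label{bad}
\Big\langle\sum_{e\ \rm bad}p_e\Big\rangle\le\delta_0(\Lambda),\qquad\delta_0(\Lambda)\to0\quad(\Lambda\to\infty),
\end{equation}
with $\delta_0$ depending only on $n,z,\nu_0,\beta$.

For fixed $B_e(E)=B$ and $f=1$, the integral over $\hat\psi$ and $\tau$ in Eq.~(\ref{KR}), including $c_n$, is the mean level density of $h_e-B$ at zero. This is seen by applying Eq.~(\ref{KR}) to a single grain. By Wegner's estimate it is at most $n$.

If $\|B\|\le b$, the exponential in Eq.~(\ref{KR}) is at most $e^{nb^2/2-\tr\tau^2/4}$. A bad grain then has $|\tau_{11}|>\Lambda-b$ or $|(\tau^{-1})_{11}|<1/\Lambda$. By dominated convergence the integral over this set is at most some $\omega(b,\Lambda)$ that tends to zero as $\Lambda\to\infty$. There are at most $zN/n$ grains, so the left side of (\ref{bad}) is at most $z[n\beta(b)+\omega(b,\Lambda)]/(n\nu_0)$. Taking the infimum over $b$ proves (\ref{bad}).

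Let $0<\theta\le1/(8\Lambda^2)$ and $w=\theta\sqrt{\ln(2M)/M}$. Note that $w\le\theta$ and that $w$ depends only on $\psi$. Let $\mathcal A$ be the event that $\|R\|_2\le w$ and that the bad grains have total weight at most $1/8$. We bound $\Pr(\mathcal A)$ by resampling one $\sigma_e$ at a time.

Put $r_\alpha=|v_\alpha|^2\ge1$. Summing over columns gives $\|R\|_2^2=\sum_\alpha r_\alpha p_\alpha^2/\sigma_\alpha^2$. Let $\sigma_e'$ be a conditionally independent copy of $\sigma_e$, and let $R^{[e]}$ be the matrix (\ref{rank}) with $\sigma_e'$ in place of $\sigma_e$. The replacement preserves the distribution and does not change $w$, $p_e$ or $r_e$. Hence
\begin{equation}\label{resample}
9\ge\left\langle\frac{\|R\|_2^2}{w^2}\,{\bf1}(\|R\|_2\le3w)\right\rangle
\ge\sum_e\left\langle\frac{r_ep_e^2}{w^2\sigma_e'^2}\,{\bf1}(\|R^{[e]}\|_2\le3w)\right\rangle .
\end{equation}

On $\mathcal A$, the grains with $r_ep_e>8w^2\sigma_e^2$ have total weight at most $1/8$. Remove them and the bad grains from a set of $M$ grains of weight at least $1/2$. The remaining set $F$ has weight at least $1/4$, so $\sum_{e\in F}p_e^2\ge1/(16M)$. For $e\in F$ and $|\sigma_e'|\ge8\Lambda^2w$ we have
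\[
\|R^{[e]}-R\|_2\le\frac{r_ep_e}{|\sigma_e|}+\frac{r_ep_e}{|\sigma_e'|}\le8\Lambda w^2+w\le2w ,
\]
so the last indicator in (\ref{resample}) equals one. By Eq.~(\ref{cond}), the conditional mean of $\sigma_e'^{-2}$ over the range $8\Lambda^2w\le|\sigma_e'|\le1$ is at least
\[
c_\Lambda\ln\frac1{8\Lambda^2w}\ge\frac{c_\Lambda}2\ln\frac M{\ln2M}\ge c'_\Lambda\ln2M
\]
for every integer $M\ge1$. Thus (\ref{resample}) gives $9\ge c_\Lambda'\Pr(\mathcal A)/(16\theta^2)$.

For any $K_0$ we have $\E_a(K-K_0)^2\ge8\|R\|_2^2$. By Eqs.~(\ref{CW}) and (\ref{bad}), the left side of Eq.~(\ref{T2}) is therefore at most
\[
C\sqrt{\epsilon/\theta}+144\,\theta^2/c_\Lambda'+8\delta_0(\Lambda).
\]
Choosing first $\Lambda$, then $\theta$ and then $\epsilon$ proves part (a).

For part (b), fix $\Lambda$ with $8\delta_0(\Lambda)\le1/4$. Let $\mathcal E_e$ be the event that $p_e\ge1/(4M_0)$ and $|m_e|\le2\Lambda$. With probability at least $1/4$ we have $M\le M_0$ and bad weight at most $1/8$, and then some $\mathcal E_e$ occurs. At most $4zM_0$ of these events occur together, and $\mathcal E_e$ does not depend on $\sigma_e$. Since $\|R\|_2\ge p_e/|\sigma_e|$, Eq.~(\ref{cond}) gives for $q\ge1$
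\[
\Pr(\|R\|_2>q)\ge\frac1{4zM_0}\sum_e\Pr\left(\mathcal E_e,\ |\sigma_e|<\frac1{4M_0q}\right)\ge\frac c{q^2}.
\]
By Eq.~(\ref{CW}), given $R$, the modulus $|K|$ exceeds a fixed multiple of $\|R\|_2$ with probability at least $1/2$. This completes the proof of Theorem 2.

{\it The fourth step} is the exact solution of the model (\ref{ex}). We need three facts about real symmetric matrices of size $m$ [13,14].
\begin{enumerate}
\item[(i)] The Jacobian of inversion is given by $dH=|\det G|^{-(m+1)}dG$ for $G=H^{-1}$.
\item[(ii)] If $\Xi$ has density proportional to $\det(1+\Xi^2)^{-a}$ with $a\ge(m+1)/2$, then deleting a row and the matching column gives a density of the same form with exponent $a-1/2$.
\item[(iii)] The eigenvalues of $\cL$ are $\cot(\vartheta_l/2)$, where $\vartheta_l$ are the eigenphases of the circular orthogonal ensemble. Its eigenvectors are Haar distributed and independent of the eigenvalues.
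\end{enumerate}

Fix $D=\sum_eh_e$ and $E$. Put $\Omega=D-E+it$ and $\Omega^{-1}=x-iy$, with $x$ and $y$ real. On an eigenvector of $D-E$ with eigenvalue $\lambda$ these matrices act as
\[
x(\lambda)=\frac\lambda{\lambda^2+t^2},\qquad y(\lambda)=\frac t{\lambda^2+t^2}.
\]
The density of $H$ is proportional to $|\det(H-E-\Omega)|^{-(N+1)}$. By (i),
\begin{equation}\label{inv}
(H-E)^{-1}=x+y^{1/2}\cL\,y^{1/2}\quad\text{in law.}
\end{equation}
By (ii), the block of this matrix on $e$ has the law of $(h_e-E+t\cL_n)^{-1}$, where $\cL_n$ is Lorentzian of size $n$. The block equals $(h_e-B_e(E))^{-1}$, so $B_e(E)$ has the law of $E-t\cL_n$. This verifies the second part of (\ref{reg}).

A matrix with a marked level can be written as $H=E+(0\oplus H')$, with $H'$ acting on $\psi^\perp$. The volume element is a constant times $|\det H'|\,dE\,d\psi\,dH'$. Let $x',y'$ be the compressions of $x,y$ to $\psi^\perp$, and let $G=H'^{-1}$. Then
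\[
|\det(H-E-\Omega)|=|\det\Omega|\,|\det H'|\,|\det(G-x'+iy')| .
\]
On passing from $H'$ to $G$ by (i), all powers of $\det H'$ cancel. What remains is proportional to
\[
|\det\Omega|^{-(N+1)}\,|\det(G-x'+iy')|^{-(N+1)}\,dE\,d\psi\,dG .
\]

Substitute $G=x'+y'^{1/2}\,\Xi\,y'^{1/2}$. The matrix $\Xi$ has size $N-1$ and density proportional to $\det(1+\Xi^2)^{-(N+1)/2}$, whatever $\psi$ is. By (ii) and rotation invariance, its quadratic form at any unit vector has the law (\ref{WD}).

The substitution leaves the factor $(\det y')^{-(N+2)/2}$. We have $\det y'=\psi^Ty^{-1}\psi\,\det y$ and $\det y=t^N|\det\Omega|^{-2}$. So the density of $\psi$ is
\[
{\rm const}\cdot(\det y)^{-1/2}\,(\psi^Ty^{-1}\psi)^{-(N+2)/2},
\]
with a constant independent of $D$ and $E$. This is the density of the direction of a centred Gaussian vector $\phi$ with covariance $y$, weighted by $|\phi|^2$. Fixing the constant at $D=0$ by (iii) and using Eq.~(\ref{KG}), we obtain
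\begin{equation}\label{exact}
\E\sum_l\delta(E-E_l)\,f(\psi_l,K_l)=\frac1\pi\,\E\left[S\,f\!\left(\frac\phi{\sqrt S},\,-2\,\frac{X+k_0Y}S\right)\right]
\end{equation}
for $f$ even in $\psi$, where
\[
S=|\phi|^2,\qquad X=(A\phi)^Tx\,(A\phi),\qquad Y=(A\phi)^Ty\,(A\phi),
\]
and $k_0$ is independent of $D,A,\phi$. The formula is exact at finite $N$ and continuous in $E$. Results at $E=0$ therefore also hold for intervals $J$ that shrink to zero fast enough.

{\it The fifth step} extracts the asymptotics of Eq.~(\ref{exact}) at $E=0$. Constants may now depend on $n$. Note that $g\asymp Nt$. We pass to the eigenbasis of each $h_e$, which preserves the law of $A_e$. Then $\phi_i=\sqrt{y_i}\,\zeta_i$, where $y_i=y(\lambda_i)$ and the $\zeta_i$ are independent standard normal variables. The quantities $S$, $X$ and $Y$ are sums of $N/n$ independent contributions, one from each grain.

The explicit joint density of the levels of $h_e$ shows that $\rho_2$ is Lipschitz, that $\rho_2(0,\mu)=\kappa\rho_1(0)|\mu|+O(\mu^2)$, and that the $m$-level densities satisfy
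\begin{equation}\label{vdm}
\rho_m\le C\prod_{i<j}|\lambda_i-\lambda_j|\;e^{-\sum_i\lambda_i^2/4}.
\end{equation}

Since $\int y=\pi$ and $\int y^2=\pi/2t$, we have $\E S=(\pi/\Delta)(1+o(1))$ and ${\rm Var}\,S\le CN/t$. Hence $S/\E S\to1$ in $L^2$. In particular the density of states tends to $\rho_1(0)/n$, and the weight $S$ in Eq.~(\ref{exact}) does not affect limits in distribution.

The same estimate shows that the levels with $|\lambda_i|\le3t$ carry a fraction of $S$ tending to $\frac2\pi\arctan3>\frac12$. Their mean number is $O(g)$, so $M/g$ is bounded in probability. Conversely,
\[
\frac1{4M}\le\sum_ep_e^2\le\frac n{S^2}\sum_iy_i^2\zeta_i^4,
\]
and the right side is $O(1/g)$ in probability. This proves part (b) of Theorem 3.

For part (c) put $s=\max(t,g^{-1/2})=e^{-\ell}$. Then $\ell\to\infty$ and $s=o(w_1+w_2)$. So terms of $X$ and $Y$ whose sum is $O(Ns)$ in $L^1$ can be discarded. In particular this applies to centred terms with second moment $O(1)$ or $O(t/s^2)$ per grain, because $Ns^2\ge c$ and $Ns^4\ge ct$.

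The contribution of one grain to $X+iY$ is $\sum_j(x_j+iy_j)\big(\sum_{j'}A_{jj'}\phi_{j'}\big)^2$. On expanding the square, each mixed term is centred and involves three distinct levels. Since $x^2+y^2=y/t$, its second moment is at most $Ct^{-1}\int y(\lambda_1)y(\lambda_2)y(\lambda_3)\rho_3$. This is $O(1)$, because each monomial of the Vandermonde factor in (\ref{vdm}) contains a square and $\lambda^2y\le t$. We discard the mixed terms. There remain the terms
\begin{equation}\label{terms}
A_{jj'}^2\,\zeta_{j'}^2\,y(\lambda)\,[x(\mu)+iy(\mu)],\qquad\lambda=\lambda_{j'},\quad\mu=\lambda_j,\quad j\ne j'.
\end{equation}

The part of (\ref{terms}) with $|\lambda|,|\mu|\le s$ has mean modulus at most $C[t\ln^2(2s/t)+s]\le Cs$, and we discard it. The part of $X$ with $|\mu|\le s<|\lambda|$ is centred by the symmetry $h_e\to-h_e$. Its second moment is at most $C\int_{|\lambda|>s}|\lambda|y^2\int x^2\le Ct/s^2$, so we discard it too.

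What is left of $X$ is the centred sum $X'$ of the terms with $|\mu|>s$. In the second moment of one grain, the squares of the individual terms give
\[
9\iint_{|\mu|>s}y(\lambda)^2x(\mu)^2\rho_2(\lambda,\mu)=\frac{9\pi\kappa\rho_1(0)}t\,[\ell+O(1)] .
\]
Here we replaced $\rho_2(\lambda,\mu)$ by $\rho_2(0,\mu)$, at a cost $O(1/s)$.

Products of two different terms give $O(1/t)$. If they involve the same two levels, both exceed $s$ in modulus, and the integral is $O(t^2/s^3)$. Otherwise they involve three or four levels, of which at most one carries a factor quadratic in $x,y$. In each Vandermonde monomial exactly one level has exponent zero. With exponent zero, a linear factor integrates to $O(\ln(1/t))$ and a quadratic one to $O(1/t)$. With a positive exponent these bounds improve to $O(1)$ and $O(\ln(1/t))$. So every monomial contributes $O(1/t)$.

It follows that
\[
{\rm Var}\,X'=\frac{9\pi\kappa\ell}{t\Delta}(1+o(1))=\left(\frac{w_1\E S}2\right)^2(1+o(1)).
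\]
The fourth moment of one grain is $O(t^{-3}s^{-2})$. The Lyapunov ratio is therefore $O(1/(gs^2\ell^2))=O(\ell^{-2})$, and $2X'/(w_1\E S)$ converges to a standard normal variable.

What is left of $Y$ is the sum $Y'$ of the terms with $\max(|\lambda|,|\mu|)>s$. Its variance per grain is $O(t/s^2)$, so it may be replaced by its mean. The mean per grain is
\[
2\int_{|\mu|>s}d\mu\int_{|\lambda|\le|\mu|}d\lambda\;y(\lambda)y(\mu)\rho_2(\lambda,\mu)=4\pi\kappa\rho_1(0)\,t\,[\ell+O(1)].
\]
Here replacing $\rho_2(\lambda,\mu)$ by $\rho_2(0,\mu)$ and extending the inner integral to the whole line each cost $O(t)$. Thus $2\E Y'/\E S=w_2(1+o(1))$.

Equation~(\ref{T3}) now follows from Eq.~(\ref{exact}), since $\eta$ and $k_0$ are symmetric. Furthermore $\langle|K|\rangle=2\E|X+k_0Y|/\E S$. The discarded terms are small in $L^1$, the normalized $X'$ is bounded in $L^2$, and $k_0$ is integrable. So the mean modulus converges as well, which proves part (c).

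In the setting of part (d), Eq.~(\ref{exact}) still holds, and $A\psi$ is the projection of a standard Gaussian vector onto $\psi^\perp$. Dropping the projection changes the quadratic forms of $x$ and $y$ by $O(1/t)=o(N)$ in probability. These forms then have means $0$ and $\E S$, and variances $O(N/t)=o(N^2)$. This proves part (d).

{\it The last step} concerns the levels themselves. Put $\hat y=y/\tr y$. In probability, $\tr y=(\pi/\Delta)(1+o(1))$, while $\|\hat y\|$ and $\|x\|/\tr y$ are $O(1/g)$. By (iii), the extreme eigenvalues of $\cL/N$ converge to $1/(\pi\xi_l)$, where $\{\xi_l\}$ is the orthogonal bulk process of unit density [18]. In view of Eq.~(\ref{inv}), part (a) follows once we show that, for each fixed $m$, the $m$ largest and $m$ smallest eigenvalues of $\hat y^{1/2}\cL\hat y^{1/2}$ and of $\cL/N$ differ by $o(1)$ in probability. We separate the large eigenvalues, as in the theory of infinite invariant matrices [19].

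For fixed $\epsilon>0$ write $\cL=\cL_>+\cL_0+\bar c$. Here $\cL_>$ contains the eigenvalues of modulus above $\epsilon N$, the matrix $\cL_0$ is the traceless part of the rest, and $\bar c$ is a scalar. The level density of $\cL$ is $N/[\pi(1+\lambda^2)]$. So the rank of $\cL_>$ and the norm of $\cL_>/N$ are bounded in probability, and $\E\tr\cL_0^2\le\epsilon N^2$.

For Haar eigenvectors $o_l$, the number $No_l^T\hat y\,o_{l'}$ has conditional mean $\delta_{ll'}$ and variance $O(\tr\hat y^2)=o(1)$. The nonzero eigenvalues of $\hat y^{1/2}\cL_>\hat y^{1/2}$ are therefore those of $\cL_>/N$ up to $o(1)$.

Orthogonal invariance gives $\E(\cL_0)_{ij}^2\le C\epsilon$ for all $i,j$. Hence $\E\|\hat y^{1/2}\cL_0\hat y^{1/2}\|_2^2\le C\epsilon$. Finally, $\bar c=\cL_{11}-(\cL_>)_{11}-(\cL_0)_{11}$ is bounded in probability, because $\cL_{11}$ is a standard Cauchy variable. So $\|\bar c\,\hat y\|\to0$. Weyl's inequality, with $N\to\infty$ followed by $\epsilon\to0$, completes the proof of Theorem 3.

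We close with the physical meaning of the threshold (\ref{thr}). A local T-breaking term couples two real eigenfunctions through the antisymmetric products $\psi_l(i)\psi_{l'}(j)-\psi_l(j)\psi_{l'}(i)$. Such products are known to have their own scaling exponents at Anderson transitions [20]. In the model (\ref{ex}) a resonant grain usually has only one resonant level. Two neighbouring eigenfunctions are then almost parallel in it, and their coupling is weak. What survives is an average of the curvatures of about $g$ separate grains, which is Gaussian. The RMT law returns when grains with two resonant levels become common. Their number is of order $Nt^3\asymp g^3/N^2$.

This realizes, for curvatures, a breakdown of RMT at a conductance that grows as a power of the volume, as anticipated in Ref.~[6] for high dimensions. The criterion proposed there tends to $g\lesssim N^{1/2}$ as $d\to\infty$. In our example the breakdown extends further, to $N^{2/3}$ up to a logarithm, while the level correlations on the scale $\Delta$ are unaffected. The example has infinite range, so it neither proves that scenario in finite dimension nor conflicts with the $g^{-2}$ correction for $d<4$. Our proofs also use the off-diagonal disorder inside the grains and the linear form of the perturbation. They do not cover purely diagonal disorder or a diamagnetic term.

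In summary, for the models (\ref{model}) the tail of the curvature distribution never decays more slowly than the RMT power law. Under condition (\ref{reg}) this power law survives localization, and the width is at least of order $\sqrt{\ln(2M)/M}$. The bound on the width is attained in a model with Wigner--Dyson levels and diverging conductance, whose curvatures are Gaussian.

\end{document}
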